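# The Limits of Pooled Deep Learning in Conditional Asset Pricing with Diffusive Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Ke, Liao and Neuhierl estimate mispricing and risk compensation by fitting a neural network to each cross-section of $N$ firms. However long the panel, their squared-error bound contains the term $p/N$, where $p$ is the pseudo-dimension of the network. We determine how far this term can be reduced. Firms are independent given the factors, the errors have unrestricted serial dependence, and $d\ge3$ uniformly distributed characteristics follow a diffusive Markov chain with step size $\sigma$. Up to logarithms and a floor of $1/N$, a window of $n$ periods divides the term by $\min\{n,1+n\sigma^2p^{2/d}\}$. Pooled least squares attains this gain. For every sufficiently wide and deep fully connected ReLU architecture, no estimator gains more. With strong, bounded, i.i.d. factors, we obtain the minimax rate of the return decomposition over a compositional class, again up to logarithms. Its exponent can depend on the ambient dimension $d$ even when every nonlinear component is univariate.

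Key words: factor pricing model, neural network, pooling, minimax lower bound, serial dependence, characteristics

## 1 Introduction

In this paper, we ask how much a long panel can teach a neural network about alphas and betas beyond what one cross-section teaches it. Fan, Ke, Liao and Neuhierl (2022), henceforth FKLN, decompose network predictions of returns into mispricing, a risk premium and a factor realization. Their error bound adds an approximation error, a time-smoothing error and a complexity term $\delta_T=\{p\log(NT)/N\}^{1/2}$. The last term does not fall as the number of periods $T$ grows.

Two features of their model pull in opposite directions. The unexplained parts of alphas and betas may vary at any frequency, so repeated observations of a firm can repeat the same error. But characteristics move, so a firm reveals the unknown functions at new points. FKLN mention pooling over a local window in a footnote, and they expect it to give an estimator similar to theirs.

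We resolve this tradeoff when the $d\ge3$ characteristics are uniform on the cube and diffuse with step size $\sigma$, and firms are independent given the factors. Up to logarithms and a floor of $1/N$ on the squared error, a window of $n$ periods is worth

$$R(n,p)=\min\{n,\;1+n\sigma^2p^{2/d}\}\tag{1.1}$$

independent cross-sections. The upper bound holds for pooled least squares over any bounded class of pseudo-dimension $p$. It permits arbitrary serial dependence, including feedback from a firm's errors to its later characteristics. The lower bound holds for all estimators and every sufficiently large fully connected architecture. It needs only stationary Gaussian errors that have a known law and are independent of the characteristics.

We then derive the minimax rate of the whole decomposition over a compositional class, assuming strong, bounded, i.i.d. factors. With one cross-section, the exponent depends on the intrinsic dimension and not on $d$. In a panel this is no longer so. Suppose $\sigma^2=1/T$, so that a firm travels a distance of order one over the sample, and let $T$ be a large power of $N$. Consider our class built from sums and univariate Lipschitz functions, for which one cross-section gives the rate $N^{-1/3}$. Up to logarithms:

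- If the functions are constant over time, the minimax rate is $N^{-d/(3d-2)}$.
- If they are twice differentiable in time and $d\ge4$, the minimax rate is still $N^{-1/3}$.

The main tool is a comparison inequality (Lemma A.1). It bounds a Rademacher process with one sign per firm by a process with one sign per observation, plus a parametric term. The multipliers may depend on the firm's entire path.

### Related Literature

Characteristic-based latent factor models are studied by Connor et al. (2012), Fan et al. (2016) and Kelly et al. (2019). Chen et al. (2021) obtain rates involving the full sample size $NT$ for additive sieves with weakly dependent errors. Barendse and Cheng (2026) analyze pooled networks with dates, rather than firms, as the sampling units. Our use of fixed portfolios to track the factors follows Fan and Liao (2022).

The closest statistical result is that of Yan and Yao (2023), who build on Cai and Yuan (2011); see also Li (2026). They obtain the squared error $1/N+p/(Nn)$, up to logarithms, when each subject's design points are i.i.d. and independent of the subject's random effect. Shimizu (2024) studies kernel estimators whose regressors are either constant within a cluster or have a fixed joint density. These designs correspond to the endpoints $R=n$ and $R=1$ of (1.1). We cover the range between them and let the errors depend on the whole design. Yang (2001) and Deb and Mukherjee (2024) show in other settings that strong dependence can be harmless for complex classes.

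Diffusive motion is known to replace $d$ by $d-2$ in invariant density estimation over Hölder classes (Dalalyan and Reiß, 2007). We find that an intrinsic dimension $k$ is replaced by $k(1-2/d)$, rather than by $k-2$. The duality step in Lemma A.1 is borrowed from proofs of the dense model theorem (Gowers, 2010; Reingold et al., 2008). The encoding of grid cells by an inner layer goes back to Kolmogorov's superposition theorem and is standard in network approximation (Lu et al., 2021).

## 2 The Model

### 2.1 The conditional factor model

Let $y_{it}$ be the excess return of firm $i$ in period $t$, and let $X_{it}\in[0,1]^d$ be its characteristics at the start of that period. The model of FKLN is

$$y_{it}=m_t(X_{it})+e_{it},\qquad m_t=g_{\alpha,t}+\underbrace{g_{\beta,t}'\lambda_{t-1}}_{g_{\mathrm{riskP},t}}+\underbrace{g_{\beta,t}'v_t}_{g_{\mathrm{factor},t}}.\tag{2.1}$$

Here $v_t\in\mathbb R^K$ is the demeaned latent factor and $\lambda_{t-1}$ is the vector of risk premia. The error $e_{it}$ contains the idiosyncratic return and the parts of alpha and beta that characteristics do not explain. The long-term expected return is $\mu_t=g_{\alpha,t}+g_{\mathrm{riskP},t}$.

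Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]^d$, and $|\cdot|$ for the Euclidean norm. We estimate the decomposition at the last date, with loss

$$\mathcal L=\|\widehat g_\alpha-g_{\alpha,T}\|+\|\widehat g_{\mathrm{riskP}}-g_{\mathrm{riskP},T}\|+\|\widehat g_{\mathrm{factor}}-g_{\mathrm{factor},T}\|.$$

### 2.2 The information in a window

The following heuristic explains (1.1). A network of complexity $p$ can sort firms into $p$ cubes of side $p^{-1/d}$ and assign a separate alpha to each cube. A firm needs about $\sigma^{-2}p^{-2/d}$ periods to leave its cube. If its errors persist that long, it supplies one independent observation per cube visited. In $n$ periods it makes about $R(n,p)$ such visits. Section 4 shows that this sort is the worst case among all classes of complexity $p$, up to logarithms.

## 3 The Methodology

### 3.1 Pooled regressions with time weights

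Fix a function class $\mathcal M$ and a window consisting of the last $n$ periods. Sums over $t$ run over this window. For numbers $c_t$, define

$$\mathrm{Pool}(c)=\arg\min_{g\in\mathcal M}\sum_{i>N/2}\sum_t\{c_ty_{it}-g(X_{it})\}^2 .$$

This regression estimates $n^{-1}\sum_tc_tm_t$. We take $N$ even and reserve the first half of the firms for constructing the $c_t$. We use the local linear weights

$$w_t=\frac{4n-2-6(T-t)}{n+1},\qquad \sum_tw_t=n,\quad \sum_tw_t(T-t)=0,\quad |w_t|\le4.\tag{3.1}$$

### 3.2 The full estimation algorithm

Let $A$ be the constant in the assumptions of Section 4. Partition $[0,1]^d$ into a fixed number $D$ of equal cubes of diameter at most $(2K^{1/2}A^{3/2})^{-1}$. Let $U$ be the vector of their indicators, each multiplied by $\sqrt D$.

**Algorithm 3.1.**

**S1. Portfolio returns.** Compute $\widehat z_t=(2/N)\sum_{i\le N/2}U(X_{it})y_{it}$, truncating each entry at $\pm3KA^2$. Put $\bar z=n^{-1}\sum_tw_t\widehat z_t$.

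**S2. Pooled regressions.** Compute $\widehat\mu=\mathrm{Pool}(w)$. For each $l\le D$, compute $\widehat\Gamma_l=\mathrm{Pool}(c)$ with $c_t=w_t(\widehat z_{tl}-\bar z_l)$.

**S3. Betas.** Let $\widehat P$ project onto the top $K$ left singular functions of the map $b\mapsto b'\widehat\Gamma$ from $\mathbb R^D$ to $L^2$.

**S4. Decomposition.** Set $\widehat g_{\mathrm{riskP}}=\widehat P\widehat\mu$ and $\widehat g_\alpha=\widehat\mu-\widehat P\widehat\mu$. Let $\widehat g_{\mathrm{factor}}$ minimize $|\langle U,g\rangle-(\widehat z_T-\bar z)|$ over the range of $\widehat P$.

## 4 Asymptotic Theory

Let $\mathcal M$ have pseudo-dimension at most $p\ge1$. As usual, we take it to be pointwise measurable and assume that measurable minimizers exist. Three quantities govern the results:

$$\begin{aligned}
\varphi&=\sup_{|b|_\infty\le A}\ \inf_{g\in\mathcal M}\|(g_{\alpha,T},g_{\beta,T}')b-g\|,\\
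\delta&=\left\{\frac1N+\frac{p\log(eNn)}{N\,R(n,p)}\right\}^{1/2},\\
\eta&=n^{-1/2}+(n/T)^2 .
\end{aligned}$$

The first and third correspond to the approximation and smoothing errors of FKLN. The second replaces their $\delta_T$.

Throughout, $d\ge3$ and $K$ are fixed and known, and $A$ is a fixed constant that is sufficiently large in terms of them. Constants $c,C$ depend only on the fixed parameters. In particular, they do not depend on $N,T,n,p$ or $\sigma$.

**Assumption 4.1** (Dependence).

(i) The $v_t$ are i.i.d. with mean zero, covariance $I_K$ and $|v_t|\le A$.

(ii) Given $\mathbf v=(v_t)_{t\le T}$, the histories $(X_{it},e_{it})_{t\le T}$ are i.i.d. across firms. The characteristics are independent of $\mathbf v$.

(iii) $\mathbb E(e_{it}\mid X_{it},\mathbf v)=0$ and $\mathbb E\{\exp(e_{it}^2/A^2)\mid\mathbf v\}\le2$.

Parts (i) and (ii) are stronger than their counterparts in FKLN, who allow weakly dependent factors and impose cross-sectional independence date by date. Like them, we impose no mixing condition on the errors.

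**Assumption 4.2** (Diffusive characteristics). Each $(X_{it})_t$ is a stationary Markov chain with the uniform law on $[0,1]^d$. Either $\sigma=0$ and the chain is constant, or $0<\sigma\le1$ and it has a doubly stochastic transition density whose iterates satisfy

$$\pi_l(x,y)\le A\,b_l^{-d/2}\exp\{-|x-y|^2/(Ab_l)\},\qquad b_l=\min(1,\sigma^2l).$$

Examples are reflected Brownian motion with variance $\sigma^2$ per period and, for $\sigma=1$, serially independent characteristics. The assumption implies

$$\mathbb E|X_{i,t+l}-X_{it}|^2\le C\sigma^2l.\tag{4.1}$$

The lower bounds use no other property of the dynamics. They therefore also cover stationary Gaussian AR(1) characteristics transformed to uniforms, the population version of the design simulated by FKLN.

**Assumption 4.3** (Identification and smoothness over time).

(i) The function $g_{\alpha,t}$ and the entries of $g_{\beta,t}$ are nonrandom and bounded by $A$, and the latter are $A$-Lipschitz. The $\lambda_{t-1}$ are nonrandom with $|\lambda_{t-1}|\le A$. Also $\langle g_{\alpha,t},g_{\beta,t}\rangle=0$ and $\langle g_{\beta,t},g_{\beta,t}'\rangle\succeq I_K/A$.

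(ii) One of two cases holds, which we index by $s$.

- *Case $s=1/2$.* We have $\mu_t(x)=\mu(t/T,x)$ and $g_{\beta,t}(x)=\beta(t/T,x)$, where the first two time derivatives of $\mu$ and $\beta$ are bounded by $A$.
- *Case $s=0$.* The functions $\mu_t$ and $g_{\beta,t}$ do not depend on $t$. In this case the term $(n/T)^2$ is dropped from $\eta$.

FKLN impose smoothness along each firm's path. We impose it at fixed $x$, because diffusive paths are not smooth. The two notions agree when $\sigma=0$.

The first result concerns a single pooled regression and needs no factor structure.

**Theorem 4.1** (Pooled least squares). *Let $(X_{it},Y_{it})_{t\le n}$ be i.i.d. across $i\le N$, with the characteristics satisfying Assumption 4.2. Suppose that the $Y_{it}$ and the functions in $\mathcal M$ are bounded by $B$. Let $\widehat m$ minimize $\sum_{i,t}\{Y_{it}-g(X_{it})\}^2$ over $\mathcal M$, and put $\bar m(x)=n^{-1}\sum_t\mathbb E(Y_{it}\mid X_{it}=x)$. Then for every $g_0\in\mathcal M$ and $\gamma\ge1$,*

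$$\mathbb P\big(\|\widehat m-\bar m\|>5\|g_0-\bar m\|+\gamma B\delta\big)\le C/\gamma .$$

The same gain carries over to the three components.

**Theorem 4.2** (Alpha and risk). *Suppose Assumptions 4.1–4.3 hold and $\mathcal M$ is bounded by $3KA^2$. If $\varphi+\eta+\delta\sqrt{\log(NT)}\to0$, then Algorithm 3.1 satisfies*

$$\mathcal L=O_P\big(\varphi+\eta+\delta\sqrt{\log(NT)}\big),$$

*uniformly over such models.*

Next let $\mathcal M_{J,L}$ be the class of fully connected ReLU networks of depth $J$ and width $L$. Its pseudo-dimension is at most $CJ^2L^2\log(JL)$ (Bartlett et al., 2019). The following theorem thus shows that $\min(1,\delta)$ cannot be improved for these architectures, apart from logarithms.

**Theorem 4.3** (Lower bound for each architecture). *Let $J,L\ge C$ and $p=J^2L^2$. Fix any law of characteristic paths with uniform marginals that satisfies (4.1). There are fixed betas and a fixed stationary Gaussian error law, independent of characteristics and factors, with the following property. For every estimator there is a time-invariant $g_\alpha\in\mathcal M_{J,L}$ such that Assumptions 4.1 and 4.3 hold and*

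$$\mathbb P\left(\|\widehat g_\alpha-g_\alpha\|^2\ge c\min\Big\{1,\ \frac1N+\frac{p}{N\,R(T,p)\log^2(eT)}\Big\}\right)\ge\frac14 .$$

We now turn to functions of low intrinsic dimension. Fix integers $1\le q\le k\le d$ and put $\kappa=k/q$. Let $\mathcal F_{k,q}$ consist of the functions

$$g(x)=\psi_0\big(h_0(x)+\psi_1(h_1(x),\dots,h_k(x))\big).\tag{4.2}$$

Here each $h_l:[0,1]^d\to[-1,1]$ is a sum of $d$ univariate $A$-Lipschitz functions, one for each coordinate. The function $\psi_0:\mathbb R\to[-A,A]$ is $A$-Lipschitz, and $\psi_1$ has norm at most $A$ in $W^{q,\infty}([-1,1]^k)$. This is a compositional class of the kind studied by Schmidt-Hieber (2020). Balancing the approximation error against $\delta_T$ gives the one-period rate $N^{-1/(2+\kappa)}$, up to logarithms.

Define

$$\begin{aligned}
\rho&=(NT)^{-\frac1{2+s+\kappa}}+\min\Big\{N^{-\frac1{2+\kappa}},\ (NT\sigma^2)^{-\frac1{2+s+\kappa(1-2/d)}}\Big\},\\
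\epsilon_*&=\rho+N^{-1/2}+T^{-\frac1{2+s}} .
\end{aligned}$$

**Theorem 4.4** (Minimax rate). *Fix $s$ and any law of characteristics satisfying Assumption 4.2. Let $\mathcal P$ be the set of models with this law that satisfy Assumptions 4.1 and 4.3 and have every $g_{\alpha,t}$ and every entry of $g_{\beta,t}$ in $\mathcal F_{k,q}$.*

*(i) If $\epsilon_*\log^3(NT)\to0$, then Algorithm 3.1, with a suitable window and ReLU architecture, has $\mathcal L=O_P(\epsilon_*\log^3(NT))$ uniformly over $\mathcal P$.*

*(ii) For $N,T\ge C$, every estimator satisfies*

$$\sup_{\mathcal P}\mathbb P(\mathcal L\ge c\,\epsilon_*/\log T)\ge1/4 .$$

*If $\rho\ge T^{-1/(2+s)}$, this lower bound holds for the error in mispricing alone.*

To read the theorem, take $\sigma^2=1/T$, with $T\ge N^{1+\kappa/2}$ and $\log T=O(\log N)$. Up to logarithms, the minimax rates are as follows.

| Alpha and beta functions | Minimax rate |
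|---|---|
| Constant over time | $N^{-1/\{2+\kappa(1-2/d)\}}$ |
| Smooth over time, $d<4\kappa$ | $N^{-1/\{5/2+\kappa(1-2/d)\}}$ |
| Smooth over time, $d\ge4\kappa$ | $N^{-1/(2+\kappa)}$, the one-period rate |

The choice $k=q=1$ gives the two examples in the introduction.

In the first row, pooling changes the intrinsic dimension from $k$ to $k(1-2/d)$. Suppose instead that the functions depended on $k\ge3$ known coordinates of a reflected Brownian motion. The theorem with $d=k$ would then give $k-2$. The difference arises because the inner functions in (4.2) can have plateaus, on which a firm moves while its indices stand still.

## 5 Conclusion

Under our assumptions, pooling divides the squared complexity term of FKLN by $R(n,p)$ and by no more, up to logarithms and the parametric floor. The gain is large when characteristics move quickly. When they move slowly, the gain is limited by the ambient dimension.

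We have not closed the logarithmic gaps, and our constants depend on $d$. The tuning in Theorem 4.4 uses $k,q,s$ and $\sigma$. Like FKLN, we analyze the least squares minimizer rather than a training algorithm.

## References

Anthony, M. and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Barendse, S. and M. Cheng (2026). Sharpe ratio inference after machine learning. arXiv:2611.29747.

Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research 20*(63).

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics 39*.

Chen, Q., N. Roussanov, and X. Wang (2021). Semiparametric conditional factor models: Estimation and inference. arXiv:2112.07121.

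Connor, G., M. Hagmann, and O. Linton (2012). Efficient semiparametric estimation of the Fama–French model and extensions. *Econometrica 80*.

Dalalyan, A. and M. Reiß (2007). Asymptotic statistical equivalence for ergodic diffusions: The multidimensional case. *Probability Theory and Related Fields 137*.

Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

Fan, J., Z. T. Ke, Y. Liao, and A. Neuhierl (2022). Structural deep learning in conditional asset pricing. Working paper.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*.

Fan, J., Y. Liao, and W. Wang (2016). Projected principal component analysis in factor models. *Annals of Statistics 44*.

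Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society 42*.

Kelly, B. T., S. Pruitt, and Y. Su (2019). Characteristics are covariances: A unified model of risk and return. *Journal of Financial Economics 134*.

Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

Lu, J., Z. Shen, H. Yang, and S. Zhang (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis 53*.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*.

Reingold, O., L. Trevisan, M. Tulsiani, and S. Vadhan (2008). Dense subsets of pseudorandom sets. *Proceedings of FOCS*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics 48*.

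Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proceedings of COLT*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, S. and F. Yao (2023). Nonparametric regression for repeated measurements with deep neural networks. arXiv:2302.13908.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli 7*.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks 94*.

## A Technical proofs

### A.1 A comparison inequality

Let $r_i$ and $r_{ij}$ be independent uniform signs, independent of the data. We use the contraction inequality in the following form (Meir and Zhang, 2003). If $\psi$ is 1-Lipschitz, the $u_j$ are bounded and $f$ is bounded above, then

$$\mathbb E\sup_a\Big\{f(a)+\sum_jr_j\psi(u_j(a))\Big\}\le\mathbb E\sup_a\Big\{f(a)+\sum_jr_ju_j(a)\Big\}.\tag{A.1}$$

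**Lemma A.1.** *Let $(\mathcal S_i,(X_{ij},\xi_{ij})_{j\le M})$ be i.i.d. across $i\le N$, with $|\xi_{ij}|\le1$. Suppose that, given $\mathcal S_i$, the points $X_{i1},\dots,X_{iM}$ are independent and have densities whose average is $\bar\ell_i$. Let $\mathcal G$ be a uniformly bounded, pointwise measurable class with $\sup_{\mathcal G}\|g\|\le u$. Then*

$$\mathbb E\sup_{\mathcal G}\frac1{NM}\sum_ir_i\sum_j\xi_{ij}g(X_{ij})\le u\sqrt{\frac{\mathbb E\|\bar\ell_1\|^2}N}+2\,\mathbb E\sup_{\mathcal G}\frac1{NM}\sum_{i,j}r_{ij}g(X_{ij}).$$

*Proof.* We may assume that $\mathcal G$ is finite and $\mathbb E\|\bar\ell_1\|^2<\infty$. In $\mathbb R^{\mathcal G}$ define

$$V_i=\Big(\frac1M\sum_j\xi_{ij}g(X_{ij})\Big)_g,\qquad W_i=\Big(\frac2M\sum_jr_{ij}g(X_{ij})\Big)_g,\qquad \mathcal K_i=\{(\langle b,g\rangle)_g:|b|\le\bar\ell_i\}.$$

For $a\in\mathbb R^{\mathcal G}$, write $g_a=\sum_ga_gg$. The set $\mathcal K_i$ is compact and convex, with support function $a\mapsto\int|g_a|\bar\ell_i$.

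**Step 1. One firm.** Let $F$ be a nonrandom convex Lipschitz function on $\mathbb R^{\mathcal G}$, with conjugate $F^*$. Let $a$ range over the domain of $F^*$, which is bounded. The minimax theorem and $|\xi_{ij}|\le1$ give

$$\begin{aligned}
\min_{z\in\mathcal K_i}F(V_i-z)&=\sup_a\Big\{a'V_i-\int|g_a|\bar\ell_i-F^*(a)\Big\}\\
&\le\sup_a\Big\{\frac1M\sum_j\big[|g_a(X_{ij})|-\mathbb E(|g_a(X_{ij})|\mid\mathcal S_i)\big]-F^*(a)\Big\}.
\end{aligned}$$

The multipliers have disappeared, and the summands are independent given $\mathcal S_i$. Symmetrize with a conditionally independent copy, assigning half of $F^*$ to each copy. Then apply (A.1) with $\psi=|\cdot|$. This yields

$$\begin{aligned}
\mathbb E\min_{z\in\mathcal K_i}F(V_i-z)&\le\mathbb E\sup_a\Big\{\frac2M\sum_jr_{ij}|g_a(X_{ij})|-F^*(a)\Big\}\\
&\le\mathbb E\sup_a\{a'W_i-F^*(a)\}=\mathbb EF(W_i).
\end{aligned}\tag{A.2}$$

**Step 2. Replacing firms one at a time.** We choose $z_i\in\mathcal K_i$ recursively, each a function of firm $i$ only. Once the rules for $z_1,\dots,z_{i-1}$ are fixed, define

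$$F_i(y)=\mathbb E\max_g\Big[\sum_{l<i}r_l(V_l-z_l)+r_iy+\sum_{l>i}W_l\Big]_g .$$

This function is nonrandom, convex and Lipschitz. Let $z_i$ be a measurable minimizer of $F_i(V_i-z)$ over $\mathcal K_i$. By (A.2), $\mathbb EF_i(V_i-z_i)\le\mathbb EF_i(W_i)$.

Firms are independent and $r_iW_i$ has the law of $W_i$. Hence $\mathbb EF_i(W_i)=\mathbb EF_{i-1}(V_{i-1}-z_{i-1})$ for $i\ge2$. Combining these relations,

$$\mathbb E\max_g\Big[\sum_ir_i(V_i-z_i)\Big]_g\le\mathbb E\max_g\Big[\sum_iW_i\Big]_g .$$

**Step 3. The remainder.** Projecting a representing function onto the span of $\mathcal G$ gives $z_i=(\langle b_i,g\rangle)_g$, where $b_i$ is linear in $z_i$ and $\|b_i\|\le\|\bar\ell_i\|$. Therefore

$$\mathbb E\max_g\Big[\sum_ir_iz_i\Big]_g\le u\,\mathbb E\Big\|\sum_ir_ib_i\Big\|\le u\,(N\,\mathbb E\|\bar\ell_1\|^2)^{1/2}.$$

Add the last two displays and divide by $N$. □

**Lemma A.2.** *Let $(X_t)$ satisfy Assumption 4.2 with $\sigma>0$. Let $t_1,\dots,t_M$ be dates spaced $2l$ apart, and let $\mathcal S$ consist of the values of the chain at the dates $t_j\pm l$. Given $\mathcal S$, the $X_{t_j}$ are independent, and their average density satisfies*

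$$\mathbb E\|\bar\ell\|^2\le C\{1+(\sigma^2l)^{-d/2}/M\}.$$

*Proof.* Extend the chain beyond the sample if necessary, and write $\mathcal S=(S_0,\dots,S_M)$. The Markov property gives conditional independence, with densities

$$\ell_j(x)=\pi_l(S_{j-1},x)\,\pi_l(x,S_j)/\pi_{2l}(S_{j-1},S_j).$$

For $j<j'$, integrate against the density $\prod_i\pi_{2l}(S_{i-1},S_i)$ of $\mathcal S$. The denominators cancel, and the Chapman–Kolmogorov equations give

$$\mathbb E\,\ell_j(x)\ell_{j'}(x)\le\pi_{2l(j'-j)}(x,x)\le A\big[1+\{\sigma^2l(j'-j)\}^{-d/2}\big].$$

For the diagonal terms, use $\|\ell_j\|^2\le\sup_x\ell_j(x)$ and $|y-x|^2+|x-y'|^2\ge|y-y'|^2/2$. Then

$$\mathbb E\|\ell_j\|^2\le A^2b_l^{-d}\iint e^{-|y-y'|^2/(2Ab_l)}\,dy\,dy'\le Cb_l^{-d/2}.$$

Sum over $j$ and $j'$, using $\sum_{j\ge1}j^{-d/2}<\infty$. □

### A.2 Proof of Theorem 4.1

Rescale so that $B=1/2$. Then $\xi_{it}=Y_{it}-g_0(X_{it})$ and all functions in $\mathcal M-g_0$ are bounded by one. Let $\mathcal G(u)=\{g\in\mathcal M-g_0:\|g\|\le u\}$.

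**Step 1. Splitting the window.** If $\sigma>0$, put $l=\lceil\sigma^{-2}p^{-2/d}\rceil$. Then $(\sigma^2l)^{-d/2}\le p$ and $R(n,p)\le1+2n/l$.

If $2l\le n$, split the dates into residue classes modulo $2l$. Each class has $M\ge n/(4l)$ dates, and Lemma A.2 applies to it. If $2l>n$ or $\sigma=0$, then $R(n,p)\le5$. In that case make each date its own class, with $M=1$, trivial $\mathcal S$ and $\bar\ell=1$.

In both cases $R(n,p)\le10M$ and $\mathbb E\|\bar\ell\|^2\le C(1+p/M)$. Thus

$$\frac{\mathbb E\|\bar\ell\|^2}N+\frac{p\log(eNM)}{NM}\le C\delta^2.\tag{A.3}$$

**Step 2. One class of dates.** Let $\mathbb A$ denote the average over its $NM$ observations, and put

$$\mathfrak R=\mathbb E\sup_{\mathcal G(u)}\frac1{NM}\sum_{i,j}r_{ij}g(X_{ij}).$$

Symmetrization over firms, Lemma A.1 and (A.3) give

$$\mathbb E\sup_{\mathcal G(u)}(\mathbb A-\mathbb E\mathbb A)(\xi g)\le Cu\delta+4\mathfrak R,\qquad \mathbb E\sup_{\mathcal G(u)}\pm(\mathbb A-\mathbb E\mathbb A)(g^2)\le Cu\delta+8\mathfrak R.\tag{A.4}$$

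For the second bound we applied the lemma to $\{g^2\}$, using $\|g^2\|\le u$, and then applied (A.1).

On any $NM$ points, a class bounded by one with pseudo-dimension $p$ has a sup-norm net of radius $1/(NM)$ and log-cardinality at most $Cp\log(eNM)$ (Anthony and Bartlett, 1999, Theorem 12.2). Condition on the data and apply the sub-Gaussian maximal inequality to such a net of $\mathcal G(u)$. With Jensen's inequality and (A.4), we get

$$\mathfrak R\le C\delta^2+C\delta\Big(\mathbb E\sup_{\mathcal G(u)}\mathbb Ag^2\Big)^{1/2}\le C\delta^2+C\delta(u^2+Cu\delta+8\mathfrak R)^{1/2}.$$

Hence $\mathfrak R\le C(u\delta+\delta^2)$.

**Step 3. Peeling.** Now let $\mathbb A$ average over the whole window, and define

$$\mathcal D(u)=\sup_{\mathcal G(u)}(\mathbb A-\mathbb E\mathbb A)(2\xi g-g^2)\ge0.$$

The full average is a convex combination of the class averages. Step 2 therefore gives $\mathbb E\mathcal D(u)\le C(u\delta+\delta^2)$.

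Put $\widehat g=\widehat m-g_0$. By the definition of $\widehat m$, we have $\mathbb A(2\xi\widehat g-\widehat g^2)\ge0$. For fixed $g$, we have $\mathbb E\mathbb A(\xi g)=\langle\bar m-g_0,g\rangle$ and $\mathbb E\mathbb Ag^2=\|g\|^2$. It follows that

$$\|\widehat g\|^2\le2\|\bar m-g_0\|\,\|\widehat g\|+\mathcal D(\|\widehat g\|).$$

If $\|\widehat g\|>4\|\bar m-g_0\|+\gamma\delta$, then $\mathcal D(2^{j+1}\gamma\delta)\ge(2^j\gamma\delta)^2/2$ for some $j\ge0$. By Markov's inequality, this has probability at most $\sum_{j\ge0}C/(2^j\gamma)\le 2C/\gamma$. The triangle inequality finishes the proof. □

### A.3 Proof of Theorem 4.2

Write $b_*=\varphi+\eta+\delta\sqrt{\log(NT)}$, and let $P$ project onto the span of the entries of $g_{\beta,T}$.

**Step 1. Portfolios.** Every $g$ in the range of $P$ has Lipschitz constant at most $K^{1/2}A^{3/2}\|g\|$. It is therefore within $\|g\|/2$ of its projection onto the span of $U$, so

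$$|\langle U,g\rangle|\ge\|g\|/2.\tag{A.5}$$

Define $\Gamma=\langle U,g_{\beta,T}'\rangle g_{\beta,T}$. By (A.5), the map $b\mapsto b'\Gamma$ has the same range as $P$, and its $K$th singular value is at least $1/(2A)$. The function $\mu_T$ and each entry of $\Gamma$ are within distance $\varphi$ of $\mathcal M$.

The entries of $z_t=\langle U,m_t\rangle$ are bounded by $3KA^2$. Conditional independence across firms then gives $\mathbb E|\widehat z_t-z_t|^2\le C/N$.

**Step 2. Targets of the regressions.** The functions $\Delta_t=m_t-\mu_T$ are bounded and independent over $t$. They satisfy

$$\mathbb E\Delta_t=\mu_t-\mu_T,\qquad\mathbb E[\langle U,\Delta_t\rangle\Delta_t]=\langle U,g_{\beta,t}'\rangle g_{\beta,t}+\langle U,\mu_t-\mu_T\rangle(\mu_t-\mu_T).$$

Both means have bounded second derivatives in $t/T$, and they are constant if $s=0$. Taylor's theorem, (3.1) and Chebyshev's inequality give, in $L^2$ norm,

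$$\frac1n\sum_tw_t\Delta_t=O_P(\eta),\qquad\frac1n\sum_tw_t\langle U,\Delta_t\rangle\Delta_t=\Gamma+O_P(\eta).$$

It follows that $\bar z=\langle U,\mu_T\rangle+O_P(\eta+N^{-1/2})$. Since $\sum_tw_t(\widehat z_t-\bar z)=0$,

$$\frac1n\sum_tw_t(\widehat z_t-\bar z)m_t=\frac1n\sum_tw_t(\widehat z_t-\bar z)\Delta_t=\Gamma+O_P(\eta+N^{-1/2}).$$

**Step 3. Regression errors.** Condition on $\mathbf v$ and the first half of the firms. The weights $c_t$ are now fixed and bounded by $C$. In the second half, replace $e_{it}$ by $e_{it}1\{|e_{it}|\le2A\sqrt{\log(NT)}\}$. By Assumption 4.1(iii), this changes the data with probability at most $2(NT)^{-3}$. It changes each regression function by $O(1/(NT))$ in $L^2$.

Apply Theorem 4.1 with $B=C\sqrt{\log(NT)}$ to each of the $D+1$ regressions. Together with Steps 1 and 2, this gives

$$\|\widehat\mu-\mu_T\|+\max_l\|\widehat\Gamma_l-\Gamma_l\|=O_P(b_*).$$

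**Step 4. The three components.** By Step 1 and Wedin's perturbation bound, $\|\widehat P-P\|_{\rm op}=O_P(b_*)$. Since $g_{\mathrm{riskP},T}=P\mu_T$ and $g_{\alpha,T}=\mu_T-P\mu_T$, both are estimated with error $O_P(b_*)$.

Finally, $g_{\mathrm{factor},T}=\Delta_T$ and $\widehat z_T-\bar z=\langle U,\Delta_T\rangle+O_P(b_*)$. The candidate $\widehat P\Delta_T$ thus has criterion value $O_P(b_*)$ in S4, and so does the minimizer. When $\|\widehat P-P\|_{\rm op}\le1/8$, (A.5) implies $|\langle U,g\rangle|\ge\|g\|/4$ on the range of $\widehat P$. Hence $\|\widehat g_{\mathrm{factor}}-\widehat P\Delta_T\|=O_P(b_*)$, and the result follows. □

### A.4 Least favorable models

Use the fixed betas $g_{\beta,l}(x)=2\sin(4\pi lx_1)1\{x_1\ge1/2\}$ for $l\le K$. They are orthonormal, have mean zero and belong to $\mathcal F_{k,q}$. Let the entries of $v_t$ be independent with mean zero and variance one. Give them a compactly supported density whose square root is Lipschitz.

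Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For real $n\ge1$, write $\chi_t=\chi((T-t)/n)$.

Let $\Lambda(z)$ be the distance from $z$ to the nearest integer, and let $m\ge2$ be even. For $\mathbf c\in\{0,\dots,m-1\}^d$, define

$$Q_{\mathbf c}=\frac{\mathbf c+[0,1/2]^d}m,\qquad H(x)=\sum_{j=1}^d\{8\Lambda(mx_j-1/4)-1\}_+,\qquad\phi_{\mathbf c}=(1-H)_+1_{Q_{\mathbf c}}.$$

We have $H\ge1$ outside the interiors of the boxes $Q_{\mathbf c}$. Also $H=0$ on a cube of side $1/(4m)$ inside each box. Thus the $\phi_{\mathbf c}$ have disjoint supports, are $Cm$-Lipschitz, and satisfy $\|\phi_{\mathbf c}\|^2\ge(4m)^{-d}$.

Let $\mathcal C=\{\mathbf c:c_1<m/2\}$. For $\omega\in\{0,1\}^{\mathcal C}$, extended by zero outside $\mathcal C$, put $g_\omega=\epsilon\sum_{\mathbf c}\omega_{\mathbf c}\phi_{\mathbf c}$. This function is orthogonal to the betas. For any $\Psi:[0,1]^d\to[0,1]$ that equals $\omega_{\mathbf c}$ on each $Q_{\mathbf c}$,

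$$g_\omega=\epsilon(\Psi-H)_+ .\tag{A.6}$$

We will also use the 2-Lipschitz staircase $\zeta(z)=z-\Lambda(z)$, which satisfies $\zeta(mx_j)=c_j$ on $Q_{\mathbf c}$.

**Lemma A.3.** *Suppose the characteristic paths are i.i.d. across firms and satisfy (4.1). Let $g_{\alpha,t}=\chi_tg_\omega$ and $\lambda_{t-1}=0$. Suppose that*

$$N\epsilon^2R(n,m^d)\log^2(en)\le c\,m^d\tag{A.7}$$

*for a sufficiently small $c$. Then there is a stationary Gaussian error law with unit variance, independent of characteristics and factors, under which every estimator satisfies $\max_\omega\mathbb P_\omega(\|\widehat g-g_\omega\|\ge c'\epsilon)\ge1/4$.*

*Proof.* **Step 1. The error law.** Write $R=R(n,m^d)$ and $\tau=n/R$. Then $1\le\tau\le n$ and $\tau^{-1}=\min(1,n^{-1}+\sigma^2m^2)$. Give the errors the spectral density

$$S(\theta)=\frac1{Z(\tau^{-1}+|\theta|)},\quad|\theta|\le\pi,\qquad Z=\frac{\log(1+\pi\tau)}\pi .$$

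Their variance is $(2\pi)^{-1}\int S=1$. Let $\Sigma$ be their $T\times T$ covariance matrix.

Let $(\Delta_t)_{t\in\mathbb Z}$ be finitely supported, with Fourier transform $\widetilde\Delta$ and restriction $\Delta$ to $1\le t\le T$. By Cauchy–Schwarz,

$$\Delta'\Sigma^{-1}\Delta=\sup_{b\ne0}\frac{(b'\Delta)^2}{b'\Sigma b}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\widetilde\Delta(\theta)|^2}{S(\theta)}\,d\theta.$$

On $[-\pi,\pi]$ we have $\sum_{l\ge1}l^{-2}|e^{il\theta}-1|^2=\pi|\theta|-\theta^2/2\ge|\theta|$. Parseval's identity therefore gives

$$\Delta'\Sigma^{-1}\Delta\le Z\Big\{\frac1\tau\sum_t\Delta_t^2+\sum_{l\ge1}\frac1{l^2}\sum_t(\Delta_{t+l}-\Delta_t)^2\Big\}.\tag{A.8}$$

**Step 2. Divergences.** Reveal the factors to the estimator. Extend each characteristic path to $\mathbb Z$ by holding it constant before date 1 and after date $T$. This preserves (4.1).

Put $\Delta_t^{\mathbf c}=\epsilon\chi_t\phi_{\mathbf c}(X_{1t})$. Two models that differ only in $\omega_{\mathbf c}$ have Kullback–Leibler divergence

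$$\mathrm{KL}_{\mathbf c}=\frac N2\,\mathbb E\,(\Delta^{\mathbf c})'\Sigma^{-1}\Delta^{\mathbf c}.$$

At any point, at most one $\phi_{\mathbf c}$ is nonzero. Hence $\sum_{\mathbf c,t}(\Delta_t^{\mathbf c})^2\le5n\epsilon^2$. By the Lipschitz bounds and (4.1),

$$\sum_{\mathbf c}\mathbb E(\Delta_{t+l}^{\mathbf c}-\Delta_t^{\mathbf c})^2\le C\epsilon^2\min\{1,\ l/n+m^2\sigma^2l\}=C\epsilon^2\min(1,l/\tau).$$

For each $l$, the left side vanishes for all but $10n$ values of $t$. Also $\sum_ll^{-2}\min(1,l/\tau)\le C\tau^{-1}\log(e\tau)$. Substituting into (A.8),

$$\sum_{\mathbf c\in\mathcal C}\mathrm{KL}_{\mathbf c}\le CN\epsilon^2R\log^2(en).$$

By (A.7), the average of $\mathrm{KL}_{\mathbf c}$ over $\mathcal C$ is at most $1/8$.

**Step 3. Testing.** Let $g_{\widehat\omega}$ be the member of the family nearest to $\widehat g$. Let $d_H$ be the Hamming distance between $\widehat\omega$ and $\omega$. Assouad's argument and Pinsker's inequality (Tsybakov, 2009, Chapter 2) show that, for some $\omega$,

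$$\mathbb E_\omega d_H\ge\frac12\sum_{\mathbf c\in\mathcal C}\big(1-\sqrt{\mathrm{KL}_{\mathbf c}/2}\big)\ge\frac38|\mathcal C|.$$

Since $d_H\le|\mathcal C|$, we have $\mathbb P_\omega(d_H\ge|\mathcal C|/8)\ge1/4$. On that event, $\|\widehat g-g_\omega\|\ge\|g_{\widehat\omega}-g_\omega\|/2\ge c'\epsilon$. □

We also need two elementary bounds. Each uses the fact that two laws at total variation distance at most $1/2$ force an error of half the separation with probability at least $1/4$.

**(a) The term $N^{-1/2}$.** Let $e_{it}=e_i\sim N(0,1)$ and $\lambda_{t-1}=0$. Compare the constant functions $g_\alpha=0$ and $g_\alpha=N^{-1/2}$. Their divergence is $1/2$, so the error in mispricing is at least $N^{-1/2}/2$ with probability at least $1/4$.

**(b) The term $T^{-1/(2+s)}$.** Let $g_\alpha=0$ and $e_{it}=0$. Put $\epsilon=cT^{-1/(2+s)}$ and $n=T\epsilon^s$. Compare $\lambda_{t-1}=0$ with $\lambda_{t-1}=(\epsilon\chi_t,0,\dots,0)'$. Both satisfy Assumption 4.3. Indeed, $\epsilon(T/n)^2=1$ if $s=1/2$, and $\chi_t=1$ throughout the sample if $s=0$.

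The data depend on the risk premia only through $\lambda_{t-1}+v_t$. The squared Hellinger distance is therefore at most $Cn\epsilon^2=Cc^{2+s}$. For small $c$, the error in the risk premium is at least $\epsilon/2$ with probability at least $1/4$.

### A.5 Proof of Theorem 4.3

We use the bit extraction lemma of Lu et al. (2021). For positive integers $a,b$, any assignment of bits to $0,\dots,a^2b^2-1$ is interpolated by a ReLU network of width $O(a)$ and depth $O(b)$.

Let $m$ be the largest even integer with $m^d\le c_0J^2L^2$, where $c_0<1$ is small. For $J,L\ge C$ we have $m^d\asymp p$. We show that every $g_\omega$ belongs to $\mathcal M_{J,L}$.

The sawtooth $\mathcal T_a(z)=2\Lambda(az/2)$ on $[0,1]$ is computed by one layer of $a$ neurons, and $\mathcal T_a\circ\mathcal T_{a'}=\mathcal T_{aa'}$ (compare Telgarsky, 2016). Take $a=\lfloor L/(2d)\rfloor$. Since $m\le(JL)^{2/3}$, we have $a^{\lfloor J/4\rfloor}\ge2(m+1)$ for $J,L\ge C$. The first $\lfloor J/4\rfloor$ layers can thus compute $\Lambda(mx_j)$ and $\Lambda(mx_j+3/4)=\Lambda(mx_j-1/4)$ for all $j$. Reducing $a$ by one leaves room to carry the inputs as well, and preserves the inequality for large $J,L$.

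One further layer gives $H(x)$ and the index $\sum_jm^{j-1}\zeta(mx_j)$. This index takes distinct values in $\{0,\dots,m^d-1\}$ on distinct boxes. If $c_0$ is small, a network of width $L/2$ and depth $J/2$ maps it to $\omega_{\mathbf c}$. Truncate its output to $[0,1]$, carry $H$ along with one neuron, and apply (A.6). This shows $g_\omega\in\mathcal M_{J,L}$.

Now apply Lemma A.3 with $n=T$, so that $g_{\alpha,t}=g_\omega$ throughout the sample, and with

$$\epsilon^2=c\min\Big\{1,\ \frac p{N\,R(T,p)\log^2(eT)}\Big\}.$$

If $1/N$ exceeds this minimum, use bound (a) instead. □

### A.6 Proof of Theorem 4.4

Define

$$I(\epsilon)=N\epsilon^{2+\kappa}R(T\epsilon^s,\epsilon^{-\kappa})=\min\big\{NT\epsilon^{2+s+\kappa},\ N\epsilon^{2+\kappa}+NT\sigma^2\epsilon^{2+s+\kappa(1-2/d)}\big\}.$$

This function is increasing, and the definition of $\rho$ gives

$$I(\rho)\ge1,\qquad I(\rho/2)\le2,\qquad I(u\epsilon)\le u^2I(\epsilon)\quad\text{for }0<u\le1.\tag{A.9}$$

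**Step 1. The upper bound.** Take $\epsilon=\epsilon_*$ and $n=\lceil T\epsilon^s\rceil$. Since $\epsilon\ge T^{-1/(2+s)}$, we have $\eta\le C\epsilon$.

Linear interpolation approximates each univariate function in (4.2) within $C\epsilon$ using $O(1/\epsilon)$ neurons. It keeps each $h_l$ in $[-1,1]$. By Yarotsky (2017, Theorem 1), one architecture of depth $O(\log(1/\epsilon))$ with $O(\epsilon^{-\kappa}\log(1/\epsilon))$ weights approximates every admissible $\psi_1$ uniformly within $\epsilon$.

Compose these networks, take linear combinations of $K+1$ copies, and truncate at $\pm3KA^2$. All components of (4.2) are Lipschitz, so $\varphi\le C\epsilon$. A ReLU architecture with $W$ weights and depth $J$ has pseudo-dimension $O(WJ\log W)$ (Bartlett et al., 2019). Since $\kappa\ge1$, we may take $p=C\epsilon^{-\kappa}\log^3(1/\epsilon)$.

The function $R$ is nondecreasing in both arguments, so (A.9) gives

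$$\delta^2\le\frac1N+\frac{C\epsilon^2\log^4(NT)}{I(\epsilon)}\le C\epsilon^2\log^4(NT).$$

Theorem 4.2 now proves (i).

**Step 2. Encoding the boxes by $k$ indices.** We claim that some $\Theta\in[-1,1]^{k\times d}$ satisfies

$$|\Theta z|_\infty\ge c\,m^{1-d/k}\quad\text{for all }z\in\mathbb Z^d\text{ with }0<|z|_\infty\le m.\tag{A.10}$$

If $k=d$, take the identity. If $k<d$, draw the entries independently and uniformly from $[-1,1]$. The coordinates of $\Theta z$ are independent, with densities at most $1/(2|z|_\infty)$. The probability that $|\Theta z|_\infty<u$ for some such $z$ is therefore at most

$$Cu^k\sum_{j\le m}j^{d-1-k}\le Cu^km^{d-k}.$$

This is less than one for $u=c\,m^{1-d/k}$ with small $c$, which proves (A.10).

**Step 3. Membership in the class.** Define

$$(h_1,\dots,h_k)'=\frac1{dm}\,\Theta\,(\zeta(mx_1),\dots,\zeta(mx_d))'.$$

These functions are additive, have 2-Lipschitz summands and take values in $[-1,1]$. On $Q_{\mathbf c}$ the vector equals a constant $y_{\mathbf c}$. By (A.10), the $y_{\mathbf c}$ are separated by $\varrho=c\,m^{-d/k}$ in the sup norm. Put

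$$\psi_1(y)=\epsilon\sum_{\mathbf c}\omega_{\mathbf c}\prod_{l\le k}\chi\Big(\frac{4(y_l-y_{\mathbf c,l})}\varrho\Big),\qquad h_0=-\epsilon H,\qquad\psi_0(z)=\chi_t\min(z_+,1).$$

No two bumps in $\psi_1$ are nonzero at the same point. Hence $0\le\psi_1\le\epsilon$, and its $W^{q,\infty}$ norm is at most $C\epsilon\varrho^{-q}\le C\epsilon m^{d/\kappa}$. Also $|h_0|\le3d\epsilon$, and the summands of $h_0$ have Lipschitz constant $8\epsilon m\le8\epsilon m^{d/\kappa}$. By (A.6), $\chi_tg_\omega\in\mathcal F_{k,q}$ whenever $\epsilon m^{d/\kappa}\le c_1$, for a small constant $c_1$.

**Step 4. The lower bound.** Bounds (a) and (b) account for the last two terms of $\epsilon_*$. It remains to prove the lower bound $c\rho/\log T$ for mispricing when $\rho\ge T^{-1/(2+s)}$.

Take $\epsilon=c_2\rho/\log T$ and $n=T\epsilon^s$. Let $m$ be the largest even integer with $\epsilon m^{d/\kappa}\le c_1$. For $N,T\ge C$, we have $1\le n\le T$, $m\ge2$ and $m^d\asymp\epsilon^{-\kappa}$.

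The functions $g_{\alpha,t}=\chi_tg_\omega$ satisfy Assumption 4.3(ii) for the same reason as in (b). By Step 3, the models of Lemma A.3 therefore lie in $\mathcal P$. By (A.9),

$$m^{-d}N\epsilon^2R(n,m^d)\log^2(en)\le C\,I(\epsilon)\log^2T\le Cc_2^2 .$$

Thus (A.7) holds for small $c_2$. Lemma A.3 gives an error in mispricing of at least $c\rho/\log T$ with probability at least $1/4$. Since (a) also concerns mispricing, both assertions of (ii) follow. □
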